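\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Error Exponent of the Two-Helper CEO Problem Under Logarithmic Loss Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the CEO problem under logarithmic loss, in which helpers separately describe conditionally independent observations of a remote source. Its rate-distortion region has a single-letter characterization. Wu and Joudeh found a single-letter error exponent for one helper and proposed the extension to several helpers. We prove that with two helpers the error exponent has no computable characterization. For every fixed $N>3$, no algorithm distinguishes instances whose exponent is at most $3$ bits from instances whose exponent is at least $N$ bits. The finite alphabets are part of the input. The result holds for strictly positive rational sources, at interior points of the rate-distortion region, and for both general and product soft estimates.

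The proof connects the CEO problem to two-player games with additive costs and worst-case questions. We embed every such game in a CEO source, and show that these games express the sofic value of subgroup tests, which is uncomputable by work of Bowen, Chapman, Lubotzky and Vidick. We also show that the two-helper strong converse exponent, for a uniform source at zero distortion, determines the capacity region of the general two-receiver broadcast channel.
\end{abstract}

\section{Introduction}
In the two-helper CEO problem \cite{BZV}, a memoryless source $X^n$ is observed through two independent discrete memoryless channels. Helper $k\in\{1,2\}$ sees $Y_k^n$ and sends a message of rate $R_k$ to a receiver. Under logarithmic loss, the receiver outputs a distribution $\hat P$ on $\mathcal X^n$, called a soft estimate, and pays $-\frac1n\log\hat P(X^n)$.

Courtade and Weissman \cite{CW} determined the rate-distortion region. It consists of the triples $(R_1,R_2,\Delta)$ such that, for some distribution $P_TP_{XY_1Y_2}P_{U_1|Y_1T}P_{U_2|Y_2T}$,
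\begin{equation}
\sum_{k\in\mathcal K}R_k+\Delta\ \ge\ \sum_{k\in\mathcal K}I(Y_k;U_k|X,T)+H(X|U_{\mathcal K^c},T)\qquad\forall\,\mathcal K\subseteq\{1,2\}. \label{eq:CW}
\end{equation}
The auxiliary alphabets can be bounded, so the region can be computed to any accuracy. Our subject is the speed at which the excess distortion probability vanishes inside it.

\subsection{Exponential Error Bounds}
With one helper, the problem is information bottleneck source coding. Wu and Joudeh \cite{WJ} proved that its error exponent is
\begin{equation}
\min_{Q_Y}\ \max_{Q_{U|Y}:\,I_Q(Y;U)\le R}\ \min_{Q_{X|YU}:\,H_Q(X|U)\ge\Delta}D(Q_{XYU}\|P_{XY}Q_{U|Y}), \label{eq:WJ}
\end{equation}
with a bounded auxiliary alphabet. They also found the strong converse exponent. In their concluding remarks, they took \eqref{eq:CW} as a sign that tight exponents may be derivable for the CEO problem.

We show that this fails for the error exponent as soon as a second helper is added. No expression that can be evaluated numerically, whether single-letter or not, approximates the exponent within a constant factor on all sources.

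\subsection{Connections to Two-Player Games}
A helper with limited rate must choose which parts of its observation to describe. The worth of this choice depends on what the other helper describes, so the two helpers play a cooperative game without communication. The rate-distortion region depends on their performance on typical inputs, where letter-by-letter choices suffice. A large error exponent requires good performance on atypical inputs as well.

This leads to games in which the total cost over a block must be small for \emph{every} pair of question sequences. In such a game, a loss at one position can be offset by a gain at another. We design costs that force the players to arrange these offsets through permutations of the positions. The best strategy then solves an optimization over finite permutation actions that is known to be uncomputable.

\subsection{Contributions and Organization}
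Our main result is Theorem~\ref{thm:main}, the uncomputability of the error exponent. It follows from two results. Theorem~\ref{thm:embed} embeds an arbitrary worst-case game with binary questions in a CEO source; its converse part extracts a strategy from any sufficiently reliable code. Theorem~\ref{thm:game} shows that the value of these games is uncomputable. In addition, Theorem~\ref{thm:bc} gives a code-level connection between the strong converse exponent and broadcast channel coding.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} collects the tools. The proofs occupy Sections~\ref{sec:ach}--\ref{sec:rest}, and Section~\ref{sec:concl} concludes. The corollaries and two lemmas are proved in the appendices.

\subsection{Literature Review}
Shkel and Verd\'u \cite{SV} related excess logarithmic loss to list decoding. Error exponents for source coding with a helper were bounded in \cite{KW,KL}. Exact single-letter results with an auxiliary random variable include those of \cite{WJ}, the strong converse exponents in \cite{TW,Wat}, and the guessing exponent with one helper \cite{GLMP}. Each of these problems has only one encoder that quantizes.

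K\"orner \cite{Kor} raised the question of what a single-letter characterization should mean, and computability is a standard requirement \cite{CK}. Undecidability or uncomputability has been shown for channels with memory \cite{EP}, for network coding and conditional independence implication \cite{Li,KY}, and recently for Gaussian networks \cite{Gauss}. Sofic groups already appear in \cite{KY}. Our source of uncomputability is the theorem on subgroup tests in \cite{BCLV,BCV}, which builds on \cite{MIP}.

Several tools are borrowed. The source in Theorem~\ref{thm:embed} uses polynomial hashing with additive masking, in the style of Wegman and Carter \cite{WC}. Its analysis uses the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}. The analysis of the game uses the linearity test of \cite{BLR,BCHKS} and a stability property of approximate Boolean homomorphisms of the kind studied by Farah \cite{Far}.

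\subsection{Notation}
Alphabets are finite and logarithms are to base $2$. We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1\{\cdot\}$ for indicators. The field with $q$ elements is $\mathbb F_q$. For $U\subseteq[n]$, the vector $s^U\in\{\pm1\}^n$ equals $-1$ on $U$ and $+1$ elsewhere. An algorithm is required to halt on every admissible input.

\section{Problem Setup}\label{sec:setup}
A \emph{CEO source} is a pmf $P_XP_{Y_1|X}P_{Y_2|X}$, from which $(X^n,Y_1^n,Y_2^n)$ is drawn i.i.d. It is \emph{positive} if all its entries are positive, and \emph{rational} if they are rational. A code consists of encoders $f_k:\mathcal Y_k^n\to[\lfloor2^{nR_k}\rfloor]$ and a decoder that maps the two messages to a pmf $\hat P$ on $\mathcal X^n$. Define
\begin{equation}
p_{\rm e}(n,R_1,R_2,\Delta)\triangleq\min_{\text{codes}}\Prob\Big\{-\frac1n\log\hat P(X^n)>\Delta\Big\}.
\end{equation}

\subsection{Error and Strong Converse Exponents}
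Let $\underline E(R_1,R_2,\Delta)$ and $\overline E(R_1,R_2,\Delta)$ be the limit inferior and the limit superior of $-\frac1n\log p_{\rm e}$. Both are nondecreasing in each argument. We do not need them to coincide. The strong converse exponent is
\begin{equation}
F(R_1,R_2,\Delta)\triangleq\lim_{n\to\infty}-\frac1n\log\big(1-p_{\rm e}(n,R_1,R_2,\Delta)\big).
\end{equation}
This limit exists because concatenation of codes makes $1-p_{\rm e}$ supermultiplicative.

\subsection{Worst-Case Games}
A \emph{game} is given by a finite answer set $\mathcal A$ and a cost $c:\mathcal J\times\mathcal J\to\mathbb Q$, where $\mathcal J=\{\pm1\}\times\mathcal A$ is the set of question-answer pairs. A strategy of length $n$ is a pair of maps $\sigma_1,\sigma_2:\{\pm1\}^n\to\mathcal A^n$. Define
\begin{equation}
v_n(c)\triangleq\min_{\sigma_1,\sigma_2}\ \max_{s,t\in\{\pm1\}^n}\ \frac1n\sum_{i=1}^nc\big((s_i,\sigma_1(s)_i),(t_i,\sigma_2(t)_i)\big),\qquad v(c)\triangleq\inf_nv_n(c).
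\end{equation}
The sequence $nv_n(c)$ is subadditive, so $v_n(c)\to v(c)$.

Let $\bar v(c)$ be the least expected cost of a strategy of length one under independent uniform questions. It is found by a finite search. We have $\bar v(c)\le v(c)$: draw $s,t$ uniformly, and observe that once the questions outside position $i$ are fixed, the answers at position $i$ form a strategy of length one.

\subsection{Differences from Previous Studies}
The results in \cite{EP,Li,Gauss} concern achievable rates. Here the achievable rates are known, and the difficulty lies entirely in the exponent. The source is memoryless and the network is fixed.

Boche and Deppe \cite{BD} studied the computability of the channel reliability function when the channel entries are computable real numbers. Our inputs are finite tables of positive rationals, and our gap survives a change of one bit in every parameter. It therefore does not come from testing whether an entry is zero, or from a discontinuity in the rates.

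\section{Main Results and Discussions}\label{sec:results}
\subsection{Error Exponent}
An \emph{instance} is a positive rational CEO source with $X$ uniform, together with positive integers $R,\Delta$ such that $(R,R,\Delta)$ is an interior point of its rate-distortion region.

\begin{theorem}\label{thm:main}
Fix an integer $N>3$. There is no algorithm that, given an instance, answers ``large'' whenever
\begin{equation}
\underline E(R,R,\Delta)\ge N,
\end{equation}
and answers ``small'' whenever
\begin{equation}
\overline E(R+1,R+1,\Delta+1)\le3.
\end{equation}
The same holds if the soft estimates are required to be product distributions.
\end{theorem}
\begin{proof}
See Section~\ref{sec:rest}.
\end{proof}

\begin{corollary}\label{cor:approx}
Fix an integer $\gamma\ge1$. No algorithm, given an instance, returns $e\in\mathbb Q\cup\{\infty\}$ with
\begin{equation}
\gamma^{-1}\underline E(R,R,\Delta)-\gamma\ \le\ e\ \le\ \gamma\,\overline E(R+1,R+1,\Delta+1)+\gamma.
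\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For one helper and a positive source, such a number is obtained with $\gamma=1$ by evaluating \eqref{eq:WJ} on a fine grid at $(R+\frac12,\Delta+\frac12)$. Two is thus the smallest number of helpers for which Corollary~\ref{cor:approx} holds.

The same separation occurs in guessing. Suppose that the receiver guesses $X^n$ in an order determined by the two messages. Let $\Gamma(R_1,R_2)$ be the limit superior of $\frac1n\log$ of the least expected number of guesses. For one helper this exponent is single-letter \cite{GLMP}.

\begin{corollary}\label{cor:guess}
No algorithm, given a rational CEO source and integer rates, approximates $\Gamma(R_1,R_2)$ within a fixed additive constant.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Connections to Two-Player Games}
\begin{theorem}\label{thm:embed}
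Given a game with nonnegative integer cost $c$ and an integer $N\ge1$, one can compute a positive rational CEO source with $X$ uniform, and positive integers $R,\ell$, with the following properties. For every integer $\theta\ge1$ and $\Delta=\ell\theta+2$:
\begin{enumerate}
\item[(a)] If $v(c)<\theta$, then $\underline E(R,R,\Delta)\ge N$, and product estimates suffice.
\item[(b)] If $v(c)>\theta+3$, then $\overline E(R+1,R+1,\Delta+1)\le3$.
\item[(c)] If $\bar v(c)<\theta$, then $(R,R,\Delta)$ is an interior point of the rate-distortion region.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:ach} for (a) and (c), and Section~\ref{sec:conv} for (b).
\end{proof}

In the construction, each helper holds one long key for each possible answer, and has enough rate for about one key per position. A key decrypts part of the source. The ciphertext and the point at which the key must be evaluated are seen only by the other helper. A partial description of a key is then almost useless, so the helper has to commit to an answer.

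\begin{theorem}\label{thm:game}
There is no algorithm that, given a game $c$ and a rational $\epsilon>0$, returns a rational number within $\epsilon$ of $v(c)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:game}.
\end{proof}

\subsection{Strong Converse Exponent}
\begin{theorem}\label{thm:bc}
Let $X$ be uniform. Then
\begin{equation}
F(R_1,R_2,0)\ge\log|\mathcal X|-R_1-R_2,
\end{equation}
with equality if and only if $(R_1,R_2)$ lies in the private-message capacity region of the broadcast channel $P_{Y_1|X}P_{Y_2|X}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:rest}.
\end{proof}

The capacity region of a broadcast channel depends only on its marginal channels. A formula for $F$ would therefore give the capacity region of every two-receiver broadcast channel, for which Marton's inner bound is now known to be suboptimal in general \cite{HLL}.

\section{Preliminaries}\label{sec:prelim}
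\subsection{Logarithmic Loss and Lists}
We use the observation of \cite{SV}. The sequences with $-\frac1n\log\hat P(x^n)\le\Delta$ form a \emph{list} of size at most $2^{n\Delta}$. Conversely, the uniform distribution on a list of at most this size gives each of its members loss at most $\Delta$.

\subsection{Density-Restoring Partitions}
The next lemma is a version of the partition in \cite{GPW}.

\begin{lemma}\label{lem:part}
Let $|\Xi|=q^d$ for integers $q,d\ge2$, and let $\mathcal I$ be a finite set. Every partition of $\Xi^{\mathcal I}$ into at most $M$ cells has a refinement in which each piece $\Pi$ carries a set $I(\Pi)\subseteq\mathcal I$ such that:
\begin{enumerate}
\item[(i)] The coordinates in $I(\Pi)$ are constant on $\Pi$.
\item[(ii)] If $K$ is uniform on $\Pi$ and $J\subseteq\mathcal I\setminus I(\Pi)$, then $K_J$ takes each value with probability at most $q^{-|J|}$.
\item[(iii)] For every $j\ge0$, the pieces with $|I(\Pi)|\ge j$ cover at most a fraction $Mq^{-(d-1)j}$ of $\Xi^{\mathcal I}$.
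\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\subsection{Approximately Linear Maps of the Cube}
By a \emph{basic relation} we mean one of the identities
\begin{equation}
s+(-s)=0,\qquad s^\emptyset+s^{U\cup V}-s^U-s^V=0,
\end{equation}
where $s\in\{\pm1\}^n$ and $U,V\subseteq[n]$ are disjoint. We write a basic relation as $\sum_l\varepsilon_ls^{(l)}=0$, with two or four terms and $\varepsilon_l=\pm1$. The \emph{defect} of a map $a:\{\pm1\}^n\to\{\pm1\}^n$ is the largest number of nonzero coordinates of $\sum_l\varepsilon_la(s^{(l)})$ over all basic relations. A \emph{selection matrix} is an $n\times n$ matrix with exactly one nonzero entry in each row, that entry being $\pm1$.

\begin{lemma}\label{lem:stab}
If $a$ has defect at most $\delta n$, then there is a selection matrix $A$ such that, for every $s$, the vectors $a(s)$ and $As$ differ in at most $171\delta n$ coordinates.
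\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\subsection{Subgroup Tests}
Let $\Sigma$ consist of finitely many free generators and their inverses. Let $\mathcal W$ be the set of words over $\Sigma$ of length at most $L$, where $L\ge1$, including the empty word $e$. Assigning a permutation of $[n]$ to each generator defines a right action $i\mapsto i\cdot w$. For $\rho:\{0,1\}^{\mathcal W}\to[0,1]\cap\mathbb Q$, put
\begin{equation}
\operatorname{rej}(\rho)\triangleq\inf_{n}\ \min_{\text{actions on }[n]}\ \frac1n\sum_{i=1}^n\rho\big((\mathbf 1\{i\cdot w=i\})_{w\in\mathcal W}\big).
\end{equation}
A subgroup test in the sense of \cite{BCLV} draws one of finitely many challenges, and accepts or rejects according to which words from a finite set fix a random point. If $\rho$ is its rejection probability given the set of fixing words, then its \emph{sofic value} is $1-\operatorname{rej}(\rho)$. The uncomputability of the sofic value reads as follows.

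\begin{lemma}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}]\label{lem:sofic}
There is no algorithm that, given $(\Sigma,L,\rho)$ and a rational $\epsilon>0$, returns a rational number within $\epsilon$ of $\operatorname{rej}(\rho)$.
\end{lemma}

\section{Achievability Proof of Theorem~\ref{thm:embed}}\label{sec:ach}
\subsection{Source Construction}
Set
\begin{equation}
m=|\mathcal J|,\qquad c_*=1+\max c,\qquad d=(2m+4)c_*+1,
\end{equation}
and let $\ell$ be the least integer with $2^\ell\ge64(8d)^{2m}$.

Form a set $\Omega$ of \emph{slots}. It contains $c(\alpha,\beta)$ slots for each pair $(\alpha,\beta)\in\mathcal J^2$, and $c_*$ private slots for each of the two helpers. For $\alpha,\beta\in\mathcal J$, define
\begin{align*}
\Omega_{1,\alpha}&=\{\text{private slots of helper 1}\}\cup\{\text{slots of pairs }(\alpha',\beta')\text{ with }\alpha'\ne\alpha\},\\
\Omega_{2,\beta}&=\{\text{private slots of helper 2}\}\cup\{\text{slots of pairs }(\alpha',\beta')\text{ with }\beta'\ne\beta\}.
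\end{align*}
Exactly $c(\alpha,\beta)$ slots lie outside $\Omega_{1,\alpha}\cup\Omega_{2,\beta}$.

Each slot holds $\ell$ bits. Let $q=2^{\ell|\Omega|}$, and identify the additive group of $\mathbb F_q$ with $(\mathbb F_2^\ell)^\Omega$. Let $\Xi$ be the set of polynomials over $\mathbb F_q$ of degree less than $d$. For $k\in\{1,2\}$ and $\alpha\in\mathcal J$, draw the following independently and uniformly:
\begin{equation*}
S_k\in\{\pm1\},\qquad V\in\mathbb F_q,\qquad K_{k,\alpha}\in\Xi,\qquad r_{k,\alpha}\in\mathbb F_q.
\end{equation*}
Let $V^{k,\alpha}$ be $V$ with the slots outside $\Omega_{k,\alpha}$ set to zero. Define the ciphertexts and their collections by
\begin{equation}
C_{k,\alpha}=V^{k,\alpha}+K_{k,\alpha}(r_{k,\alpha}),\qquad Z_k=(r_{k,\alpha},C_{k,\alpha})_{\alpha\in\mathcal J}.
\end{equation}
We say that the key $K_{k,\alpha}$ \emph{opens} the slots in $\Omega_{k,\alpha}$. The \emph{clean source} is
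\begin{equation}
X=(S_1,S_2,V,Z_1,Z_2),\qquad Y_k=\big(S_k,\ (K_{k,(S_k,a)})_{a\in\mathcal A},\ Z_{3-k}\big).
\end{equation}
The values $K_{k,\alpha}(r_{k,\alpha})$ are independent and uniform given the evaluation points, so $X$ is uniform. Given $X$, the keys are independent, and each is uniform among the polynomials with one prescribed value. Hence $Y_1$ and $Y_2$ are conditionally independent given $X$.

The source of Theorem~\ref{thm:embed} is the \emph{noisy source}. In it, each $Y_k$ is independently replaced by a uniform symbol of its alphabet with probability $\eta=\frac12|\mathcal X|^{-(N+1)}$. It is a positive rational CEO source. Finally, set
\begin{equation}
R=(d+2m+1)\log q.
\end{equation}

\subsection{Coding Scheme}
Fix a strategy $(\sigma_1,\sigma_2)$ of length $n$. Helper $k$ applies $\sigma_k$ to the question sequence it observes. At each position it sends its question-answer pair, the key indexed by that pair, and $Z_{3-k}$. This takes $\log m+(d+2m)\log q<R$ bits per position.

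Suppose that the receiver gets the pairs $\alpha_i$ and $\beta_i$ at position $i$. It decrypts the slots in $\Omega_{1,\alpha_i}$ with the first key and those in $\Omega_{2,\beta_i}\setminus\Omega_{1,\alpha_i}$ with the second. This leaves $2^{\ell c(\alpha_i,\beta_i)}$ candidates for $X_i$. Let $\hat P_i$ be the equal mixture of the uniform distribution on these candidates and the uniform distribution on $\mathcal X$. The receiver outputs $\prod_i\hat P_i$.

\subsection{Exponent Analysis}
Call a position \emph{corrupted} if either observation was replaced. At any other position $X_i$ is a candidate. Therefore
\begin{equation}
-\log\hat P_i(X_i)\le\begin{cases}1+\ell c(\alpha_i,\beta_i),&i\text{ not corrupted},\\ 1+\log|\mathcal X|,&i\text{ corrupted}.\end{cases}\label{eq:loss}
\end{equation}

If $v(c)<\theta$, then for all large $n$ there is a strategy whose total cost is at most $n\theta$ on every pair of question sequences. By \eqref{eq:loss}, the distortion can exceed $\Delta=\ell\theta+2$ only if more than $n/\log|\mathcal X|$ positions are corrupted. This has probability at most
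\begin{equation}
2^n(2\eta)^{n/\log|\mathcal X|}=2^{-nN},
\end{equation}
which proves (a).

If $\bar v(c)<\theta$, use a strategy of length one that attains $\bar v(c)$. By \eqref{eq:loss}, the expected distortion is at most $1+\ell\bar v(c)+2\eta\log|\mathcal X|<\Delta$. Both rates are strictly below $R$, which proves (c).

\section{Converse Proof of Theorem~\ref{thm:embed}}\label{sec:conv}
We prove that the clean source satisfies
\begin{equation}
v(c)>\theta+3\quad\Longrightarrow\quad p_{\rm e}(n,R+1,R+1,\Delta+1)\ge\tfrac12\,4^{-n}\quad\forall n\ge4.\label{eq:clean}
\end{equation}
This implies (b). Indeed, in the noisy source no position is corrupted with probability $(1-\eta)^{2n}\ge2^{-n}$, independently of the clean variables. Its excess distortion probability is thus at least $\frac12 8^{-n}$.

Fix $n\ge4$ and a code for the clean source with these parameters and with excess distortion probability below $\frac124^{-n}$. We shall construct a strategy showing that $v_n(c)\le\theta+3$.

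\subsection{Refining the Encoders}
Let $\omega$ collect $V$, all keys and all evaluation points at all $n$ positions. It is independent of the questions. For every pair $s_1,s_2\in\{\pm1\}^n$ of question sequences, we run the code on the source realization determined by $(s_1,s_2,\omega)$. All probabilities below are over $\omega$.

Fix $k$ and $s_k$. The keys seen by helper $k$ form a vector $K\in\Xi^{\mathcal I}$, where $\mathcal I=[n]\times\mathcal A$ and $|\mathcal I|\le nm$. Let $(r_j)_{j\in\mathcal I}$ be their evaluation points. The vector $K$, these points, and $Z_{3-k}^n$ are mutually independent.

For each value of $(s_k,Z_{3-k}^n)$, the encoder partitions $\Xi^{\mathcal I}$ into at most $2^{n(R+1)}\le q^{n(d+2m+2)}$ cells. Refine this partition by Lemma~\ref{lem:part}. Let $\Pi_k$ be the piece that contains $K$, and let $I_k=I(\Pi_k)$. Both are functions of $(s_k,\omega)$ alone. By Lemma~\ref{lem:part}(iii) and the choice of $d$,
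\begin{equation}
\Prob\{|I_k|>(1+1/c_*)n\}\le q^{n(d+2m+2)-(d-1)(1+1/c_*)n}=q^{-n}.\label{eq:B1}
\end{equation}

Next we show that a piece says little about the evaluations of the keys outside $I_k$. A source sequence $x$ prescribes the value $p_j(x)$ of each $K_j(r_j)$, namely the ciphertext minus the masked version of $V$. For a piece $\Pi$ with $I=I(\Pi)$, and $K'$ uniform on $\Pi$, define
\begin{equation}
\Lambda_k(\Pi,x)\triangleq q^{|\mathcal I\setminus I|}\ \Prob_{K'}\{K_j'(r_j)=p_j(x)\ \ \forall j\notin I\}.
\end{equation}
Given $Z_{3-k}^n$ and $\Pi_k=\Pi$, the vector $K$ is uniform on $\Pi$, and the points $r_j$ remain independent and uniform. Two distinct polynomials in $\Xi$ agree at no more than $d-1$ points. Split according to the set $J\subseteq\mathcal I\setminus I$ on which $K'$ and $K$ coincide. Lemma~\ref{lem:part}(ii) gives
\begin{equation}
\E[\Lambda_k(\Pi_k,X^n)\mid Z^n_{3-k},\Pi_k=\Pi]\le q^{|\mathcal I\setminus I|}\sum_{J\subseteq\mathcal I\setminus I}q^{-|J|}\Big(\frac{d-1}q\Big)^{|\mathcal I\setminus I|-|J|}=d^{|\mathcal I\setminus I|}.
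\end{equation}
With $\Lambda_0=(4d)^{nm}$, Markov's inequality yields
\begin{equation}
\Prob\{\Lambda_k(\Pi_k,X^n)>\Lambda_0\}\le4^{-n}.\label{eq:B2}
\end{equation}
This event, too, depends only on $(s_k,\omega)$.

\subsection{Lower Bound on the List Size}
Fix $s_1,s_2$ and two sets $I_1',I_2'\subseteq\mathcal I$. Among the $n|\Omega|$ slots of the block, let $u(I_1',I_2')$ count those opened neither by a key of helper 1 in $I_1'$ nor by a key of helper 2 in $I_2'$. Let $\mathcal G$ be the event that $X^n$ is in the decoder's list and that $\Lambda_k(\Pi_k,X^n)\le\Lambda_0$ for both $k$. We claim that
\begin{equation}
\Prob\{\mathcal G,\ I_1=I_1',\ I_2=I_2'\}\le\Lambda_0^2\,2^{n(\Delta+1)}\,2^{-\ell u(I_1',I_2')}.\label{eq:list}
\end{equation}

Condition on $Z_1^n$, $Z_2^n$ and the contents of the opened slots. This fixes both partitions, and it fixes $p_j(x)$ for the keys of helper $k$ in $I_k'$. The sequence $X^n$ remains uniform over $2^{\ell u(I_1',I_2')}$ possibilities. For each such $x$ and each piece with $I(\Pi)=I_k'$, Lemma~\ref{lem:part}(i) gives
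\begin{equation}
\Prob\{\Pi_k=\Pi\mid X^n=x\}=w_k(\Pi)\,\Lambda_k(\Pi,x),
\end{equation}
where
\begin{equation}
w_k(\Pi)=q^{|I_k'|}\,\frac{|\Pi|}{|\Xi^{\mathcal I}|}\,\mathbf 1\{K_j(r_j)=p_j(x)\text{ on }\Pi,\ \forall j\in I_k'\}.
\end{equation}
The weight $w_k(\Pi)$ is the same for all these $x$. The pieces with nonzero weight are disjoint subsets of a set of density $q^{-|I_k'|}$. Hence the weights of the pieces with $I(\Pi)=I_k'$ sum to at most one.

Given $X^n$, the two pieces are independent. A pair of pieces determines both messages, and hence a list of at most $2^{n(\Delta+1)}$ sequences. The conditional probability of the event in \eqref{eq:list} is therefore at most
\begin{equation}
\sum_{\Pi,\Pi'}w_1(\Pi)w_2(\Pi')\,\Lambda_0^2\,2^{n(\Delta+1)}\,2^{-\ell u(I_1',I_2')},
\end{equation}
and \eqref{eq:list} follows.

There are $4^n$ question pairs and at most $2^{2nm}$ pairs of sets. The probability that $\mathcal G$ holds and $u(I_1,I_2)>n(\theta+1)$ for some question pair is thus at most
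\begin{equation}
4^n\,2^{2nm}(4d)^{2nm}\,2^{n(\ell\theta+3)-n\ell(\theta+1)}=\big[32(8d)^{2m}2^{-\ell}\big]^n\le2^{-n}.\label{eq:B3}
\end{equation}

\subsection{Extracting a Strategy}
The questions are uniform, so the probability that the code fails for some question pair is less than $\frac12$. The union of the events in \eqref{eq:B1} and \eqref{eq:B2}, over $k$ and $s_k$, has probability at most $4\cdot2^{-n}$. Together with \eqref{eq:B3}, these bounds sum to less than one. We can therefore fix an $\omega$ such that, for \emph{all} $s_1,s_2$,
\begin{equation}
|I_k|\le(1+1/c_*)n,\qquad u(I_1,I_2)\le n(\theta+1).\label{eq:good}
\end{equation}

Now $I_k$ is a function of $s_k$. At position $i$, let player $k$ give an answer $a$ with $(i,a)\in I_k$ if one exists, and a fixed answer otherwise. Let $\alpha_i,\beta_i$ be the resulting question-answer pairs.

Let $z_k$ count the positions at which $I_k$ has no element, and let $h_k$ count those at which it has at least two. Since $|I_k|\ge n-z_k+h_k$, we have $h_k\le z_k+n/c_*$. Let $\mathcal D$ be the set of positions at which both $I_1$ and $I_2$ have at most one element. For $i\in\mathcal D$, the slots of the pair $(\alpha_i,\beta_i)$ are unopened. Wherever $I_k$ has no element, the private slots of helper $k$ are unopened. Consequently,
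\begin{align}
\sum_{i=1}^nc(\alpha_i,\beta_i)&\le\sum_{i\in\mathcal D}c(\alpha_i,\beta_i)+c_*(h_1+h_2)\nonumber\\
&\le\sum_{i\in\mathcal D}c(\alpha_i,\beta_i)+c_*(z_1+z_2)+2n\ \le\ u(I_1,I_2)+2n.
\end{align}
By \eqref{eq:good}, $v(c)\le v_n(c)\le\theta+3$. This proves \eqref{eq:clean}.

\section{Proof of Theorem~\ref{thm:game}}\label{sec:game}
Fix $(\Sigma,L,\rho)$. For each positive integer $\tau$ we construct a game $c_\tau$. We show that, once $\tau$ exceeds a computable threshold,
\begin{equation}
\operatorname{rej}(\rho)-O(1/\tau)\le v(c_\tau)\le\operatorname{rej}(\rho).\label{eq:goal}
\end{equation}
Throughout this section, the constants in $O(\cdot)$ are computable from $(\Sigma,L)$. They do not depend on $\tau$, $n$ or the strategy. The theorem then follows from Lemma~\ref{lem:sofic}.

\subsection{Game Construction}
A \emph{label} is a tuple $(\kappa_w,\kappa_w')_{w\in\mathcal W}$ with entries in $\{0,1,2\}$. On question $s\in\{\pm1\}$, player 1 answers with a label $\lambda$ and signs $(a_w)_{w\in\mathcal W\setminus\{e\}}$. On question $t$, player 2 answers with a label $\mu$ and signs $(b_w)_{w\in\mathcal W\setminus\{e\}}$. Put $a_e=s$ and $b_e=t$. The symbols $\kappa_w,\kappa'_w$ below refer to $\lambda$, and $\chi_w=\mathbf 1\{\kappa_w=\kappa_w'\}$.

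The tests of the first kind are the expressions
\begin{equation}
ta_w-b_ws,\qquad w\in\mathcal W\setminus\{e\}.\label{eq:T0}
\end{equation}
The tests of the second kind are
\begin{align}
&b_ga_w-ta_{gw},&&g\in\Sigma,\ |w|<L,\label{eq:T1}\\
&b_ga_{g^{-1}}-ts,&&g\in\Sigma,\label{eq:T2}\\
&\chi_w\,t(a_w-s),&&w\in\mathcal W,\label{eq:T3}\\
&\kappa_w'\,ta_w-\kappa_w\,b_ws,&&w\in\mathcal W.\label{eq:T4}
\end{align}
Multiply the tests by distinct positive powers of $5$. Let $\varphi_1$ be the resulting sum over the first kind, and $\varphi_2$ the sum over the second kind. We will use the following \emph{digit property}: if $\sum_j5^je_j=0$ for integers $|e_j|\le4$, then every $e_j$ is zero. The cost is
\begin{equation}
c_\tau=\tau^2\big(\mathbf 1\{\lambda\ne\mu\}+\varphi_1\big)+\tau\varphi_2+\rho(\chi).
\end{equation}
From here on, $s,t,a_w,b_w$ denote vectors of length $n$.

\subsection{Upper Bound}
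Take an action on $[n]$, and define permutation matrices by $(P_ws)_i=s_{i\cdot w}$. Then $P_gP_w=P_{gw}$. Every cycle is $3$-colorable, so for each $w$ there is $\kappa_w:[n]\to\{0,1,2\}$ with $\kappa_w(i\cdot w)\ne\kappa_w(i)$ whenever $i\cdot w\ne i$. Put $\kappa_w'(i)=\kappa_w(i\cdot w)$. Then $\chi_w(i)=\mathbf 1\{i\cdot w=i\}$.

Let both players use these labels, with $a_w=P_ws$ and $b_w=P_w^{\mathsf T}t$. Each test sums to zero over the $n$ positions, for all $s,t$. For \eqref{eq:T4}, this follows from $\diag(\kappa_w')P_w=P_w\diag(\kappa_w)$; the other cases are immediate. The total cost is always $\sum_i\rho(\chi(i))$, which gives the upper bound in \eqref{eq:goal}.

\subsection{Good Strategies Are Almost Linear}
Consider a strategy whose total cost satisfies $J(s,t)\le nv$ for all $s,t$. Since $\operatorname{rej}(\rho)\le1$, we may assume $v\le1$. Write
\begin{equation}
J=\tau^2(H+\Phi_1)+\tau\Phi_2+\Psi,
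\end{equation}
where $H,\Phi_1,\Phi_2,\Psi$ are the sums over positions of $\mathbf 1\{\lambda\ne\mu\}$, $\varphi_1$, $\varphi_2$ and $\rho(\chi)$. Let $\delta n$ be the largest among $\max_{s,t}H(s,t)$ and the defects of the maps $s\mapsto a_w(s)$ and $t\mapsto b_w(t)$.

Let $\lambda^*$ be the label sequence of player 2 on one fixed question sequence. For every $s$, the labels of player 1 differ from $\lambda^*$ in at most $\delta n$ positions. Let $\Phi_2^*$ and $\Psi^*$ be obtained by substituting $\lambda^*$ for $\lambda$. They differ from $\Phi_2$ and $\Psi$ by $O(\delta n)$, and $\Psi^*\ge0$ is a constant.

For fixed $t$, the function $\Phi_2^*$ is linear in $(a_w(s))_{w\in\mathcal W}$, with bounded coefficients. Hence every basic relation satisfies
\begin{equation}
\sum_l\varepsilon_l\Phi_2^*(s^{(l)},t)=O(\delta n).\label{eq:phi2}
\end{equation}
The same holds with the players exchanged.

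Sum $J$ over the four pairs $(\pm s,\pm t)$. The term $\Phi_1$ cancels exactly, since $\langle t,a_w(s)\rangle$ is odd in $t$ and $\langle b_w(t),s\rangle$ is odd in $s$. Using \eqref{eq:phi2}, we obtain
\begin{equation}
\sum J(\pm s,\pm t)=\tau^2\sum H(\pm s,\pm t)+4\Psi^*+O(\tau\delta n).\label{eq:four}
\end{equation}
Each term on the left is at most $n$, while $H$ and $\Psi^*$ are nonnegative. Thus $\tau^2H(s,t)$ and $|J(s,t)|$ are both $O((1+\tau\delta)n)$. It follows that
\begin{equation}
\tau^2\Phi_1(s,t)+\tau\Phi_2^*(s,t)=O\big((1+\tau\delta)n\big)\qquad\forall s,t.\label{eq:two}
\end{equation}

Now take a basic relation $\sum_l\varepsilon_ls^{(l)}=0$, and let $5^{j(w)}$ be the weight of the test \eqref{eq:T0}. We have
\begin{equation}
\sum_l\varepsilon_l\Phi_1(s^{(l)},t)=\Big\langle t,\ \sum_{w\ne e}5^{j(w)}\sum_l\varepsilon_la_w(s^{(l)})\Big\rangle.
\end{equation}
Choose $t$ to match the signs of the second vector. By the digit property, the inner product is then at least the number of positions at which $\sum_l\varepsilon_la_w(s^{(l)})\ne0$ for some $w$. By \eqref{eq:phi2} and \eqref{eq:two}, it is $O((1+\tau\delta)n/\tau^2)$.

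The same argument bounds the defects of the maps $b_w$, and we have already obtained this bound for $H$. Hence $\delta\le\gamma(1+\tau\delta)/\tau^2$ for a computable constant $\gamma$. For $\tau\ge2\gamma$, this gives
\begin{equation}
\delta\le2\gamma/\tau^2.\label{eq:delta}
\end{equation}
Returning to \eqref{eq:four}, we also get
\begin{equation}
nv\ge\Psi^*-O(n/\tau).\label{eq:psi}
\end{equation}

\subsection{Recovering an Action}
By Lemma~\ref{lem:stab} and \eqref{eq:delta}, there are selection matrices $A_w,B_w$ such that, for all $s$ and $t$, the equalities $a_w(s)=A_ws$ and $b_w(t)=B_wt$ hold outside $O(n/\tau^2)$ positions. Take $A_e$ and $B_e$ to be the identity matrix $\mathrm{Id}$. Substitution gives
\begin{equation}
\Phi_1=t^{\mathsf T}G_1s+O(n/\tau^2),\qquad\Phi_2^*=t^{\mathsf T}G_2s+O(n/\tau^2).
\end{equation}
Here $G_1$ is the weighted sum of the matrices $A_w-B_w^{\mathsf T}$, and $G_2$ is the weighted sum of
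\begin{equation}
\begin{gathered}
B_g^{\mathsf T}A_w-A_{gw},\qquad B_g^{\mathsf T}A_{g^{-1}}-\mathrm{Id},\\
\diag(\chi_w)(A_w-\mathrm{Id}),\qquad\diag(\kappa_w')A_w-B_w^{\mathsf T}\diag(\kappa_w),
\end{gathered}\label{eq:mats}
\end{equation}
with labels taken from $\lambda^*$.

Let $\|G\|=\max_{s,t\in\{\pm1\}^n}t^{\mathsf T}Gs$. By \eqref{eq:two} and \eqref{eq:delta}, $\|\tau G_1+G_2\|=O(n/\tau)$. Since $t^{\mathsf T}G_2s$ is a sum of $n$ bounded terms, $\|G_2\|=O(n)$. Therefore $\|G_1\|=O(n/\tau)$ as well.

An integer matrix $G$ has at most $\|G\|$ nonzero rows. Indeed, for uniform $s$,
\begin{equation}
\|G\|\ge\sum_i\E|(Gs)_i|\ge\sum_i\max_j|G_{ij}|.
\end{equation}
Apply this to $G_1$ and to $\tau G_1+G_2$. We obtain a set $\mathcal N\subseteq[n]$ of size $O(n/\tau)$ outside which the rows of both $G_1$ and $G_2$ vanish.

Let $i\notin\mathcal N$. By the digit property, row $i$ of $B_w^{\mathsf T}$ equals row $i$ of $A_w$ for every $w$. In row $i$ of \eqref{eq:mats}, we may thus replace each $B^{\mathsf T}$ by the corresponding $A$. All entries of that row then have magnitude at most $4$. By the digit property again, row $i$ of each matrix in \eqref{eq:mats} vanishes.

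For every position $j$, let $\pi_w(j)$ be the column of the nonzero entry in row $j$ of $A_w$. We have shown that, for $i\notin\mathcal N$,
\begin{gather}
\pi_{gw}(i)=\pi_w(\pi_g(i)),\qquad\pi_{g^{-1}}(\pi_g(i))=i,\label{eq:comp}\\
\chi_w(i)=1\ \Longrightarrow\ \pi_w(i)=i,\qquad\kappa_w'(i)=\kappa_w(\pi_w(i)).\label{eq:fix}
\end{gather}
The two statements in \eqref{eq:fix} give $\chi_w(i)=\mathbf 1\{\pi_w(i)=i\}$.

For each free generator $g$, the map $\pi_g$ is injective outside $\mathcal N$, by \eqref{eq:comp}. Extend this restriction to a permutation of $[n]$. These permutations define an action. By the second identity in \eqref{eq:comp}, for every letter $g\in\Sigma$, including the inverses, $\pi_g(i)=i\cdot g$ holds for all but $|\mathcal N|$ positions. By the first identity and induction on $|w|$, $\pi_w(i)=i\cdot w$ holds for all but $2|w||\mathcal N|$ positions.

Outside $O(n/\tau)$ positions we therefore have $\chi_w(i)=\mathbf 1\{i\cdot w=i\}$ for all $w\in\mathcal W$. Hence $\Psi^*\ge n\operatorname{rej}(\rho)-O(n/\tau)$. Together with \eqref{eq:psi}, this proves the lower bound in \eqref{eq:goal}.

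\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:bc}}\label{sec:rest}
\subsection{Proof of Theorem~\ref{thm:main}}
Suppose that such an algorithm exists, and let $c$ be a nonnegative integer cost. For each integer $\theta\ge1$, we can certify one of the statements $v(c)\ge\theta$ and $v(c)\le\theta+3$, as follows.

If $\bar v(c)\ge\theta$, then $v(c)\ge\theta$. Otherwise Theorem~\ref{thm:embed}(c) supplies an instance, on which we run the algorithm. The answer ``small'' implies $v(c)\ge\theta$, by part (a). The answer ``large'' implies $v(c)\le\theta+3$, by part (b).

The second statement must be the one certified when $\theta>\max c$. At the first $\theta$ for which it is certified, we have $\theta-1\le v(c)\le\theta+3$. We can therefore approximate $v(c)$ within a constant for all nonnegative integer costs. A rational cost becomes such a cost after adding a constant and multiplying by a suitable integer, which may be taken as large as we like. This approximates the value of any game to any accuracy, contrary to Theorem~\ref{thm:game}.

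Part (a) uses only product estimates, and part (b) covers all estimates. The argument thus applies to both versions of the problem.

\subsection{Proof of Theorem~\ref{thm:bc}}
At $\Delta=0$, the list contains at most one sequence. An optimal decoder is therefore a map $g$ from message pairs to $\mathcal X^n$. With $M_k=\lfloor2^{nR_k}\rfloor$,
\begin{equation}
1-p_{\rm e}=\frac{M_1M_2}{|\mathcal X|^n}\ \max_{f_1,f_2,g}\ \frac1{M_1M_2}\sum_{m_1,m_2}\ \prod_{k=1}^2P_{Y_k|X}^n\big[f_k^{-1}(m_k)\,\big|\,g(m_1,m_2)\big].
\end{equation}
Read $g$ as a broadcast encoder and $f_1,f_2$ as its decoders. The maximum is then the best probability $p_n$ that both receivers decode correctly. Hence
\begin{equation}
F(R_1,R_2,0)=\log|\mathcal X|-R_1-R_2+\lim_{n\to\infty}-\frac1n\log p_n.
\end{equation}

If $(R_1,R_2)$ is in the capacity region, take reliable codes whose rates are lower by at most $\epsilon$, and add dummy messages. The last limit is then at most $2\epsilon$, so it is zero. Conversely, Kosut and Kliewer \cite{KK} proved the exponentially strong converse for discrete memoryless broadcast channels: if $p_n=2^{-o(n)}$, then $(R_1,R_2)$ is in the capacity region. This completes the proof.

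\section{Concluding Remarks}\label{sec:concl}
Under logarithmic loss, the rate-distortion region is single-letter for any number of helpers. The error exponent is single-letter for one helper and uncomputable for two. The cause is the need to coordinate two quantizers on atypical observations.

Our sources have large alphabets that grow with the game. The results leave room for exact exponents on particular sources, such as the binary symmetric CEO source. They also leave open a single-letter formula in a source-dependent neighborhood of the boundary of \eqref{eq:CW}. For the strong converse exponent we proved the connection to broadcast capacity, and we make no claim about its computability.

\appendices
\section{Proofs of Corollaries}\label{app:cor}
\subsection{Proof of Corollary~\ref{cor:approx}}
Take $N>5\gamma^2$. If $\underline E(R,R,\Delta)\ge N$, then $e>4\gamma$. If $\overline E(R+1,R+1,\Delta+1)\le3$, then $e\le4\gamma$. Comparing $e$ with $4\gamma$ would contradict Theorem~\ref{thm:main}.

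\subsection{Proof of Corollary~\ref{cor:guess}}
Use the clean source of a nonnegative integer cost $c$. The code of Section~\ref{sec:ach} leaves at most $2^{n\ell v_n(c)}$ candidates, so $\Gamma(R,R)\le\ell v(c)$.

Let $\theta\ge1$ be an integer with $v(c)>\theta+3$. The first $2^{n(\ell\theta+3)}$ guesses form a list. By \eqref{eq:clean}, this list misses $X^n$ with probability at least $\frac124^{-n}$. Thus $\Gamma(R,R)\ge\ell\theta+1$.

It follows that $v(c)-4\le\Gamma(R,R)/\ell\le v(c)$. An approximation of $\Gamma$ within a constant would give one of $v(c)$ within a constant. After scaling, this contradicts Theorem~\ref{thm:game}.

\section{Proofs of Lemma~\ref{lem:part} and Lemma~\ref{lem:stab}}\label{app:lem}
\subsection{Proof of Lemma~\ref{lem:part}}
Treat each cell separately, and let $\mathcal B$ be the part of it not yet assigned to a piece. Choose an inclusion-maximal set $I$ for which some value $\xi_I$ is taken by at least a fraction $q^{-|I|}$ of $\mathcal B$. The empty set qualifies, so such a set exists. Remove the piece $\Pi=\{K\in\mathcal B:K_I=\xi_I\}$, put $I(\Pi)=I$, and repeat.

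Property (i) holds by construction. If (ii) failed for some $J$, then $I\cup J$ would contradict maximality.

For (iii), consider the first piece of the cell with $|I|\ge j$. At that step, the density of $\mathcal B$ in $\Xi^{\mathcal I}$ is at most $q^{|I|}q^{-d|I|}\le q^{-(d-1)j}$. This piece and all later ones lie in $\mathcal B$. Summing over the cells proves (iii).

\subsection{Proof of Lemma~\ref{lem:stab}}
Define $h(U)\in\{0,1\}^n$ by $a(s^U)_i=a(s^\emptyset)_i(1-2h(U)_i)$. By hypothesis, $h([n])$ has at most $\delta n$ zeros. For disjoint $U,V$, the integer identity
\begin{equation}
h(U\cup V)=h(U)+h(V)\label{eq:add}
\end{equation}
holds outside $\delta n$ coordinates. For arbitrary $U,V$, apply \eqref{eq:add} to the three pairs among $U\setminus V$, $V\setminus U$ and $U\cap V$. This shows that $h(U\triangle V)=h(U)\oplus h(V)$ outside $3\delta n$ coordinates.

Let $\epsilon_i$ be the probability that the last identity fails at coordinate $i$, for independent uniform $U,V$. Then $\sum_i\epsilon_i\le3\delta n$. As in \cite{BCHKS}, the Fourier coefficients of $f(U)=(-1)^{h(U)_i}$ satisfy
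\begin{equation}
1-2\epsilon_i=\sum_T\hat f(T)^3\le\max_T\hat f(T).
\end{equation}
So there is $T_i\subseteq[n]$ such that $\tilde h(U)_i\triangleq|U\cap T_i|\bmod2$ differs from $h(U)_i$ on at most a fraction $\epsilon_i$ of the sets $U$.

For fixed $U$ and uniform $V$, both $V$ and $U\triangle V$ are uniform. Compare $h(U)$ with $h(U\triangle V)\oplus h(V)$, and the latter with $\tilde h(U\triangle V)\oplus\tilde h(V)=\tilde h(U)$. Taking expectations over $V$ shows that, for \emph{every} $U$, the vectors $h(U)$ and $\tilde h(U)$ differ in at most $9\delta n$ coordinates.

With $U=[n]$, we see that at most $10\delta n$ of the sets $T_i$ are empty. For disjoint $U,V$, \eqref{eq:add} shows that at most $19\delta n$ coordinates have $\tilde h(U)_i=\tilde h(V)_i=1$. Place each element of $[n]$ independently in $U$, in $V$, or in neither, with probabilities $\frac14,\frac14,\frac12$. If $|T_i|\ge2$, both parities equal one with probability
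\begin{equation}
\tfrac14\big(1-2\cdot2^{-|T_i|}\big)\ge\tfrac18.
\end{equation}
Hence at most $152\delta n$ of the sets $T_i$ have two or more elements.

If $T_i=\{j\}$, let row $i$ of $A$ have the entry $a(s^\emptyset)_i$ in column $j$. Choose the remaining rows arbitrarily, subject to $A$ being a selection matrix. Then $a(s)$ and $As$ differ in at most $(9+10+152)\delta n=171\delta n$ coordinates.

\end{document}
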